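# The Price of Stationarity in Sample-Based Dynamic Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic policy gradient (DynPG) solves a discounted Markov decision process through a sequence of contextual bandits and deploys the last trained policy as a stationary one. We determine how many Monte Carlo roll-outs this requires when the bandit solver and the training schedule are chosen optimally. Let $L=(1-\gamma)^{-1}$, and let $v$ be the noise level of a return. For two actions and small $\epsilon$, the answer is $v^2L^4\epsilon^{-2}$ roll-outs per state, up to logarithmic factors. It drops to $v^2L^{7/2}\epsilon^{-2}$ if a regularization bonus may be added to the returns. The lower bounds cover all adaptive, randomized and epoch-dependent solvers that are applied state by state. They are attained by averaged natural policy gradient and by bias-corrected entropy regularization, respectively. For comparison, the exponent of $L$ is 3 for a non-stationary output, and 5 if every empirical bandit is solved exactly.

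## 1 Introduction

### 1.1 Motivation

Klein, Zhang, Başar, Weissmann and Döring (2024) introduced DynPG to bring dynamic programming into policy gradient (PG) methods. In each epoch, a new policy is trained from scratch on roll-outs that continue with the previously trained policies. For stochastic softmax PG as the inner solver, their Section 4.3 gives a bound of $\tilde O(L^{35}\epsilon^{-8}\delta^{-10})$ roll-outs at confidence $1-\delta$.

They do not expect this bound to be tight, and they suggest natural gradients, mirror descent and regularization as enhancements. Their error decomposition also charges an extra factor $L$ for deploying the last policy alone. In sample size this is a factor $L^2$. We therefore ask:

> **How far can any choice of inner solver reduce the sample complexity of DynPG? How much of the charge for a stationary policy is unavoidable?**

Table 1 gives the answer. The charge is $L^2$ for the empirical greedy solver, $L$ for the best unregularized solver, and $\sqrt L$ for the best regularized one.

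*Table 1: Roll-outs per state, for two actions and small $\epsilon$.*

| Output | Inner solver | Complexity | Reference |
|---|---|---|---|
| last policy | softmax PG | $\tilde O(L^{35}\epsilon^{-8}\delta^{-10})$ | Klein et al. (2024) |
| last policy | empirical greedy | $\tilde\Theta(v^2L^5\epsilon^{-2})$ | Thm. 4.2, Prop. 4.5 |
| last policy | best unregularized | $\tilde\Theta(v^2L^4\epsilon^{-2})$ | Thms. 4.2, 4.4 |
| last policy | best regularized | $\tilde\Theta(v^2L^{7/2}\epsilon^{-2})$ | Thms. 4.2, 4.4 |
| non-stationary | best unregularized | $\tilde\Theta(v^2L^3\epsilon^{-2})$ | Prop. 4.5 |

### 1.2 Related work

DynPG descends from policy search by dynamic programming (Bagnell et al., 2003; Scherrer, 2014). The closest lower bounds are those of Bertsekas and Tsitsiklis (1996, Example 6.4) and Scherrer and Lesner (2012). They show that approximate policy and value iteration can amplify errors by $L^2$. Their errors are chosen by an adversary in every iteration, and their update is greedy. We borrow their idea of a value fluctuation that travels along a chain and makes waiting look profitable. Here, however, the fluctuation must come from unbiased sampling, and the solver may be designed to suppress it.

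Our upper bounds use the mellowmax operator. Asadi and Littman (2017) showed that it is non-expansive, unlike the Boltzmann operator, and constructed a policy whose expected value equals it. We realize it through the classical thermodynamic integration identity, and through entropy regularization (Geist et al., 2019). Our bias correction uses two independent estimates, in the spirit of double Q-learning (van Hasselt, 2010).

Methods that keep and average value estimates lie outside the DynPG framework. For bounded rewards they can reach the minimax rate of $\tilde O(L^3\epsilon^{-2})$ transitions per state-action pair (Kozuno et al., 2022). Barua and Khodadadian (2026) obtain the finite-horizon minimax rate for natural PG with bootstrapped values. Their survey of discounted results still lists the original bound for DynPG.

### 1.3 Main contributions and outline

The main contribution is a pair of solver-independent lower bounds, together with solvers that attain them. Section 2 formalizes the framework and Section 3 introduces the solvers. Section 4 states the results and explains the exponents. The proofs are given in Appendices A and B.

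## 2 Preliminaries

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$ and $L=(1-\gamma)^{-1}\ge2$. Let $V^\pi$ be the value of a stationary policy $\pi$, let $V^*$ be the optimal value, and let $T^\pi,T^*$ be the Bellman operators. All norms are supremum norms. The letters $c,C$ denote positive absolute constants that may change between lines.

Rewards may be random. The class $\mathcal M(R,v)$ consists of the MDPs with mean rewards $r(s,a)\in[-R,R]$ in which every discounted return $G$ satisfies
$$\mathbb E e^{\lambda(G-\mathbb EG)}\le e^{\lambda^2v^2/2},\qquad\lambda\in\mathbb R.$$
This is required for every initial state-action pair and every finite sequence of policies. Rewards bounded by $R$ satisfy it with $v=RL$.

**DynPG schemes.** A *scheme* consists of a number $H$ and, for each epoch $h=0,\dots,H$, a budget $n_h$ and a *solver*. A solver is any randomized procedure that makes at most $n_h$ adaptive pulls of a bandit with arms $\mathcal A$. It returns a distribution on $\mathcal A$ and a real number, called the bonus. The scheme may depend on $\gamma,\epsilon,R,v,|\mathcal S|$ and $|\mathcal A|$.

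In epoch $h$, an independent copy of that epoch's solver runs at each state $s$ and returns $\pi_h(\cdot|s)$ and $b_h(s)$. Pulling $a$ produces a fresh roll-out from $(S_0,A_0)=(s,a)$, with $A_t\sim\pi_{h-t}(\cdot|S_t)$ for $t\ge1$. The payoff is
$$\sum_{t=0}^h\gamma^tR_t+\sum_{t=1}^h\gamma^tb_{h-t}(S_t),$$
where $R_t$ is the reward at time $t$. Its conditional mean is $Q_h(s,a)$, where
$$V_0=0,\qquad Q_h=r+\gamma PV_h,\qquad V_{h+1}=T^{\pi_h}V_h+b_h.\tag{1}$$

We distinguish three nested classes.

- A scheme is *regularized* if $|b_h|\le\epsilon/L$. The bonuses then change no value by more than $\epsilon$.
- It is *plain* if $b_h=0$. This includes tabular REINFORCE, natural PG and mirror descent with arbitrary step sizes, when each batch is split equally among the states.
- It is *greedy* if it is plain, pulls every arm $n$ times in every epoch, and selects the largest sample mean.

**Accuracy and cost.** The *overall error* is $\|V^*-V^{\pi_H}\|$. A scheme is *$\epsilon$-accurate* if its expected overall error is at most $\epsilon$ throughout $\mathcal M(R,v)$. Its cost is $N=\sum_hn_h$ roll-outs per state.

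For every $U\in\mathbb R^{\mathcal S}$, contraction gives $\|U-V^{\pi_H}\|\le L\|T^{\pi_H}U-U\|$. Hence
$$\|U-V^{\pi_H}\|\le L\big(\|V_H-U\|+\|V_{H+1}-U\|+\|b_H\|\big).\tag{2}$$

## 3 Two Solvers for DynPG

For $\beta>0$, the mellowmax of $q\in\mathbb R^{\mathcal A}$ is
$$F(q)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\beta q_a}\Big),\qquad\nabla F(q)=\operatorname{softmax}(\beta q).$$
Both solvers make (1) follow value iteration with $F$ in place of the maximum.

> **Solver I: averaged natural PG (plain).**
> 1. Pull each arm $k_h$ times and form the vector $\hat q$ of sample means.
> 2. Return $\pi=\int_0^1\operatorname{softmax}(u\beta\hat q)\,du$.

The integrand is the natural PG flow for the empirical bandit, started at the uniform policy. Integrating the derivative of $u\mapsto F(u\hat q)$ shows that $\langle\pi,\hat q\rangle=F(\hat q)$.

> **Solver II: bias-corrected entropy regularization.**
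> 1. Form two independent vectors $\hat q,\hat q'$ of sample means, each from $k_h$ pulls per arm.
> 2. Set $\pi=\operatorname{softmax}(\beta\hat q)$ and $\pi'=\operatorname{softmax}(\beta\hat q')$.
> 3. Return $\pi$ and $b=\beta^{-1}\big(\min\{\tfrac12\mathrm{KL}(\pi\|\pi'),1\}-\mathrm{KL}(\pi\|\mathrm{unif})\big)$.

The entropy term removes the first-order effect of sampling noise on $V_{h+1}$. The other term removes the mean of the second-order effect.

## 4 Sample Complexity Analysis

### 4.1 Lower Bounds for Arbitrary Solvers

**Assumption 4.1.** There are two actions, $L$ exceeds a sufficiently large absolute constant, $|\mathcal S|\ge L^{17}$, and $\epsilon\le\min\{R,v\}L^{-70}$.

**Theorem 4.2.** *Under Assumption 4.1, every $\epsilon$-accurate regularized scheme has $H\ge L$. The cost $N'=\sum_{h=H-\lfloor L/2\rfloor}^Hn_h$ of its final epochs satisfies:*

1. $N'\ge c\,v^2L^{7/2}\epsilon^{-2}(\log L)^{-6}$ *in all cases;*
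2. $N'\ge c\,v^2L^4\epsilon^{-2}(\log L)^{-14}$ *if the scheme is plain;*
3. $N'\ge c\,v^2L^5\epsilon^{-2}$ *if the scheme is greedy.*

*The same holds if accuracy means overall error at most $\epsilon$ with probability at least $1-L^{-3}$.*

**Remark 4.3.** Roll-outs in these epochs have length at least $L/2$, so the bounds for transitions contain one more factor $L$. Parts 1 and 2 extend to more actions by duplication. The hard instances have Gaussian reward noise, as does the numerical example of Klein et al. The exponents in Assumption 4.1 and those of the logarithms are not optimized.

### 4.2 Matching Upper Bounds

**Theorem 4.4.** *Let $\epsilon\le v$ and $\iota=\log(2|\mathcal S||\mathcal A|)$. For suitable $\beta$, $(k_h)$ and $H=O(L\log(2+RL\iota/\epsilon))$, Solvers I and II give $\epsilon$-accurate plain and regularized schemes, respectively, with*
$$N\le C|\mathcal A|\,\iota^3\,\frac{v^2L^{\theta}}{\epsilon^2}+2|\mathcal A|(H+1).$$
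*Here $\theta=4$ for Solver I and $\theta=7/2$ for Solver II.*

The remaining entries of Table 1 are more routine.

**Proposition 4.5.** *For $\epsilon\le v$, greedy schemes achieve $\mathbb E\|V^*-V_{H+1}\|\le\epsilon$ with $N=\tilde O(|\mathcal A|v^2L^3\epsilon^{-2})$, and $\epsilon$-accuracy with $N=\tilde O(|\mathcal A|v^2L^5\epsilon^{-2})$. Under Assumption 4.1, every plain scheme with the first guarantee on $\mathcal M(R,v)$ has $N\ge cv^2L^3\epsilon^{-2}$.*

### 4.3 Where the Exponents Come From

The following heuristic is a guide to the proofs. Let $\tau=\epsilon/L$, and let $\sigma$ be the standard error in one epoch, so that $N\approx Lv^2/\sigma^2$. A non-stationary output needs only $\sigma\lesssim\tau$. A stationary output also needs $V_h$ to fluctuate by at most about $\tau$ between epochs.

- A plain solver must switch its preferred action somewhere. This injects noise of order $\sigma$ per step, which accumulates to $\sqrt L\sigma$.
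- A bonus can cancel the first-order noise, but not the second-order noise $\sigma^2/\tau$. This accumulates to $\sqrt L\sigma^2/\tau$.
- The greedy solver can amplify a single random mistake to size $L\sigma$.

Setting each of these fluctuations equal to $\tau$ gives the exponents $4$, $7/2$ and $5$.

## 5 Conclusion and Future Work

Changing the inner solver reduces the cost of a stationary output from a factor $L^2$ to $L$. Regularization reduces it to $\sqrt L$, and neither factor can be improved beyond logarithms. Our lower bounds leave the following cases open:

- Moderate $\epsilon$, bounded rewards with $v\asymp RL$, and the sharp dependence on $|\mathcal A|$.
- Data-dependent stopping, and solvers that share information between states.

## A Auxiliary Results

This appendix prepares the lower bounds. Let Assumption 4.1 hold, and fix a regularized scheme that is accurate in either sense of Theorem 4.2. Multiply all rewards and bonuses by $L/\epsilon$. Then
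$$\epsilon=L,\qquad R,v\ge L^{71},\qquad|b_h|\le1.$$
Put $D=\lfloor L/2\rfloor$ and $m=\lfloor L/8\rfloor$, and note that $\gamma^D\ge1/2$. We may assume $N'\le v^2L^3$, since otherwise all claimed cost bounds hold.

We first show that $H\ge L$. Suppose not. Let the two actions at a root lead into disjoint deterministic paths, and place a single reward $R$ at time $H+1$ on one of them. The law of $\pi_H$ at the root does not depend on which path is chosen. For one choice, the error is therefore at least $\gamma^{H+1}R/2\ge R/16$ with probability at least $1/2$. This contradicts accuracy.

### A.1 Reduction to Gaussian Bandits

An arbitrary solver might exploit the shape of the payoff distribution or the absolute level of its mean. We remove the first possibility with Gaussian noise, and the second with random reward shaping (Ng et al., 1999).

A *skeleton* is a two-action MDP with at most $L^{17}$ states, nonpositive deterministic rewards, and an absorbing state $\bot$ with reward zero. Every path must reach $\bot$ within $D$ steps and have total reward at least $-L^4$. Thus $|Q_h|\le2L^4$, and the overall error is at most $L^4$.

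Let $v_h^2=(1-\gamma^{2h+2})v^2/2$. For $h\ge H-D$ we have $v^2/4\le v_h^2\le v^2/2$. Write $\mathsf B_h(u,x)$ for the bandit whose arms pay $\mathcal N(u,v_h^2)$ and $\mathcal N(u-x,v_h^2)$. We call $u$ its *level* and $x$ its *gap*.

Let $\Lambda=L^{26}$. Draw $\phi(s)$ independently and uniformly from $[-\Lambda,\Lambda)$ for $s\ne\bot$, and set $\phi(\bot)=0$. The *ideal process* on a skeleton is recursion (1), with the solver at $(s,h)$ run on
$$\mathsf B_h\big([\phi(s)+Q_h(s,1)],\ Q_h(s,1)-Q_h(s,2)\big).$$
Here $[\cdot]$ denotes reduction modulo $2\Lambda$ into $[-\Lambda,\Lambda)$.

**Lemma A.1.** *On every skeleton, the ideal process has expected overall error at most $3L$.*

*Proof.* Given $\phi$, form an MDP with the skeleton's transitions and mean rewards $r+\phi-\gamma P\phi$. Add independent $\mathcal N(0,(1-\gamma^2)v^2/2)$ noise to every reward, also at $\bot$. Unused states are unreachable copies of $\bot$.

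Given its path, a payoff in epoch $h$ is Gaussian with variance $v_h^2$ and mean bounded by $4L\Lambda$, with or without bonuses. Since $v^2/2+(4L\Lambda)^2\le v^2$, the MDP belongs to $\mathcal M(R,v)$. Shaping adds $\phi$ to every $V^\pi$, so it preserves the overall error.

Call $(s,h)$ *relevant* if $s\ne\bot$ and $H-D+\operatorname{depth}(s)\le h\le H$, where the depth is the largest number of steps from $s$ to $\bot$. All pairs $(s,H)$ with $s\ne\bot$ are relevant. A roll-out from a relevant pair meets only relevant pairs until it reaches $\bot$, and it reaches $\bot$ before it ends. Its mean is therefore $\phi(s)+Q_h(s,a)$, with $Q_h$ computed in the skeleton. At $\bot$, the real and ideal processes coincide.

Replace each payoff at a relevant pair by a Gaussian with the same mean and variance $v_h^2$. Let $\xi,\xi'$ be independent copies of the centered path mean. The KL divergence caused by one replacement is at most the $\chi^2$ divergence, which is
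$$\mathbb Ee^{\xi\xi'/v_h^2}-1\le(8L\Lambda)^4/v_h^4.$$
Here we used $e^y\le1+y+y^2$ for $|y|\le1$. There are at most $L^{20}v^2$ such payoffs, so the total divergence is at most $2^{16}L^{-14}$ by the chain rule. By Pinsker's inequality, the total variation distance is at most $L^{-5}$.

Reduction modulo $2\Lambda$ matters only if $|\phi(s)|\ge\Lambda-2L^4$ for some $s$. This has probability at most $2L^{-5}$. The real expected error is at most $L+L^4L^{-3}=2L$, so the ideal one is at most $2L+3L^{-1}$. ∎

From now on, all lower-bound arguments concern the ideal process. For $s\ne\bot$, the vector $Q_h(s,\cdot)$ depends only on states strictly downstream of $s$. Conditionally on everything at those states, *the level at $s$ is uniform*.

Let $p_h(x)$ be the expected probability that solver $h$ assigns to arm 2, at gap $x$ and uniform level. Its expected regret and worst-case expected regret are
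$$\rho_h(x)=xp_h(x)+\max\{-x,0\},\qquad\rho_h^*=\sup_{|x|\le L^3}\rho_h(x).$$

We use two building elements.

- An *$x$-state* has the same transition law for both actions, and rewards $\min\{x,0\}$ and $\min\{-x,0\}$. Its gap is always $x$.
- A *block* consists of $\lceil L^{15}\rceil$ copies of a state and is always entered at a uniformly random copy. Its value, policy, bonus and regret are the averages over the copies. An *$x$-block* is a block of $x$-states.

Let $\mathcal G$ be the event that, in every block and every epoch $h\ge H-D$, the probability of action 2 is within $L^{-7}$ of $p_h(x)$, where $x$ is the current gap. The copies are conditionally independent. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G)\ge1-e^{-L}$.

### A.2 Accuracy Forces Small Regret

**Lemma A.2.** *We have $\rho_H^*\le18$, and $\sum_{i=1}^j\rho^*_{H-i}\le700j$ for $1\le j<D$.*

*Proof.* On a chain of $D$ $x$-states, the expected error is at least $D\rho_H(x)/2\ge L\rho_H(x)/6$. Lemma A.1 gives the first claim.

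For the second, fix $x_1,\dots,x_j\in[-L^3,L^3]$ and set
$$\lambda=\sum_{i=1}^j\gamma^i\rho_{H-i}(x_i)-2j-50.$$
It suffices to show $\lambda\le288j$, so assume $\lambda>0$.

Build a segment that starts with a decision block. Action 1 pays zero and leads through an $x_1$-block, ..., an $x_j$-block. Action 2 pays $-\lambda$ and leads through $j$ $0$-states. Both branches end at the start of the next segment. Join $\lfloor D/(j+1)\rfloor$ segments, followed by $\bot$. This is a skeleton with $V^*=0$.

Bonuses change the gap at a decision block by at most $2j$. On $\mathcal G$, its gap in epoch $H$ therefore lies in $[-4j-51,-49]$. Since $\rho_H^*\le18$, the block chooses action 2 with probability at least $1/2$. The error on $\mathcal G$ is then at least
$$\frac{D}{2(j+1)}\cdot\frac\lambda4\ge\frac{L\lambda}{24(j+1)}.$$
Lemma A.1 and $\mathbb P(\mathcal G)\ge1/2$ give $\lambda\le144(j+1)\le288j$. ∎

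### A.3 Falling Values Trap the Last Policy

Let $z$ be a state or block with $V^*(z)=0$, and write $f_h=V_h(z)$. For an integer $1\le k\le\lceil\log_2L\rceil$, put
$$Y=\min_{0\le n<k}(\gamma f_{H-n-1}-f_{H-n}).$$

For $y>0$, attach a *ladder* upstream of $z$. It consists of blocks $z_{i,j}$ for $0\le i<m$ and $0\le j<k$. At $z_{i,j}$:

- action 1 (*reset*) pays $-y/2$ and leads to $z_{i+1,0}$;
- action 2 (*advance*) pays $-y$ and leads to $z_{i+1,j+1}$.

By convention, $z_{i,k}=z$, and $z_{m,j}=\bot$ for $j<k$. Attaching the ladder does not change the law of $Y$.

**Lemma A.3.** *Suppose that $Y\ge y$ and that bonuses are bounded by $b$ in absolute value. Suppose also that every ladder block has regret at most $\eta_n$ in epoch $H-n$, for $1\le n\le k$.*

1. *In epoch $H$, each $z_{i,j}$ with $i<m-k$ has gap at least $y/2-\sum_n\eta_n-2kb$.*
2. *If $\pi_H$ advances with probability at most $L^{-1/k}$ in all these blocks, the overall error is at least $yL/50$.*

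*Proof.* Fix $i<m-k$ and set $J_{n,j}=V_{H-n}(z_{i+1+n,j})$, so that $J_{n,k}=f_{H-n}$. For $n,j<k$,
$$J_{n,j}=\max\{-y/2+\gamma J_{n+1,0},\ -y+\gamma J_{n+1,j+1}\}+e_{n,j},$$
where $-\eta_{n+1}-b\le e_{n,j}\le b$. With $\Gamma_n=\sum_{t<n}\gamma^t$, define
$$E_n=-y\Gamma_n+\gamma^nf_{H-n},\qquad W_n=-\tfrac y2\Gamma_n+\gamma^nJ_{n,0}.$$
The hypothesis $Y\ge y$ says that $E_0\le\dots\le E_k$. Put $M=\max\{E_k,W_1,\dots,W_k\}$.

For $1\le j\le k$, unroll $J_{0,j}$ along the maximizing actions until the first reset or the arrival at $z$. This gives $J_{0,j}\le M+kb$. Unrolling $J_{0,0}$ along $k$ advances, or along $n$ resets, gives $J_{0,0}\ge M-\sum_n\eta_n-kb$. The gap at $z_{i,j}$ equals $y/2+\gamma(J_{0,0}-J_{0,j+1})$, which proves part 1.

For part 2, start $\pi_H$ at $z_{0,0}$. Reaching $z$ within $m-k$ steps requires $k$ consecutive advances, which has probability at most $m/L\le1/8$. Hence $V^{\pi_H}(z_{0,0})\le-\frac7{32}(m-k)y$. On the other hand, $V^*(z_{0,0})\ge-ky$. The difference is at least $yL/50$ for large $L$. ∎

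## B Proofs of Section 4

### B.1 Proof of Theorem 4.2, Parts 1 and 2

We keep the setting of Appendix A and put
$$k=\lceil\log_2L\rceil,\qquad T=64k^2+1,\qquad X=10^6,\qquad\sigma^2=\min\Big\{1,\frac{v^2L}{400N'}\Big\}.$$
Call an epoch $h\in[H-m,H-T-1]$ *good* if $n_h\le100N'/L$ and $\rho_h^*\le X/8$. By Lemma A.2 and Markov's inequality, at least $L/20$ epochs are good. Each of them satisfies $n_h/v_h^2\le\sigma^{-2}$.

Let $\hat p$ and $\hat b$ be the probability of arm 2 and the bonus that solver $h$ returns on $\mathsf B_h(u,x)$. Let $\nu_h(x)$ be the variance of $\hat b-x\hat p$ at fixed $u$, averaged over uniform $u$. Set
$$\Sigma(x)=\sum_{h\text{ good}}\nu_h(x).$$
We first bound $\Sigma$ from below in terms of the budget, and then from above using accuracy.

**Lemma B.1.** *Some $|x|\le2X$ satisfies $\Sigma(x)\ge cL\sigma^4$. For a plain scheme, some such $x$ satisfies $\Sigma(x)\ge cL\sigma^2/\log^2(4X/\sigma)$.*

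*Proof.* Fix a good epoch and omit its index. Let $\bar b(x)$ be the mean of $\hat b$ at uniform level.

Draw $n_h$ payoffs of each arm in advance. Only those of arm 2 depend on $x$. The first two $x$-derivatives of their joint density, divided by that density, are centered and have second moments $n_h/v_h^2$ and $2n_h^2/v_h^4$. Differentiate the mean of $\hat b-x\hat p$ with respect to the gap of the bandit, keeping the coefficient $x$ fixed. Cauchy–Schwarz, followed by averaging over the level, gives the Cramér–Rao and Bhattacharyya inequalities
$$|\bar b'-xp'|\le\sqrt\nu/\sigma,\qquad|\bar b''-xp''|\le\sqrt{2\nu}/\sigma^2.\tag{3}$$
Moreover, $\rho^*\le X/8$ implies that $p\ge7/8$ on $[-2X,-X]$ and $p\le1/8$ on $[X,2X]$.

Let $\chi$ equal 1 on $[-X,X]$, vanish outside $[-2X,2X]$, and be linear in between. We have $p'=(\bar b''-xp'')-(\bar b'-xp')'$. Integration by parts and (3) give
$$\frac34\le\int\chi'p=-\int\chi\,(\bar b''-xp'')-\int\chi'\,(\bar b'-xp')\le\frac2{\sigma^2}\int_{-2X}^{2X}\sqrt\nu.$$
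The average of $\nu$ over $[-2X,2X]$ is thus at least $c\sigma^4$. Summing over good epochs proves the first claim.

For a plain scheme, $\bar b=0$ and $\nu\le x^2/4$. Then (3) gives $|p'|\le1/(2\sigma)$, so $p$ varies by at most $1/4$ on $[-\sigma/4,\sigma/4]$. Using (3) again,
$$\frac12\le\frac1\sigma\int_{\sigma/4\le|x|\le X}\sqrt{\nu(x)}\,\frac{dx}{|x|}.$$
The measure $dx/|x|$ has mass $2\log(4X/\sigma)$ on this set. Under its normalization, $\nu$ has mean at least $\sigma^2/(16\log^2(4X/\sigma))$. Summing over good epochs proves the second claim. ∎

Fix $|x|\le2X$ and write $\Sigma=\Sigma(x)$. Consider a chain $s_1\to\dots\to s_m\to\bot$ of single $x$-states. Its first state has value
$$g_t:=V_t(s_1)=\gamma^mV_{t-m}(\bot)+\sum_{i=1}^m\gamma^{i-1}Z_{t-i}(s_i),\tag{4}$$
where $Z_h(s)=b_h(s)-x\pi_h(2|s)+\min\{x,0\}$. We have $|Z_h|\le3X$ and $|g_t|\le3XL$.

**Lemma B.2.** *For $H-T<t\le H$, we have $|\mathbb Eg_t-\mathbb Eg_{t-1}|\le10X$. If $\Sigma\ge(24X)^2$, then all real weights $(w_t)$ satisfy*
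$$\mathbb E\Big|\sum_{t=H-T}^Hw_tg_t\Big|\ge c\sqrt\Sigma\,\max_t|w_t|.$$

*Proof.* Levels are uniform, so $\bar Z_h=\mathbb EZ_h(s_i)$ does not depend on $i$. By (4),
$$\mathbb Eg_t-\gamma\mathbb Eg_{t-1}=\gamma^m\mathbb Eb_{t-m-1}(\bot)+\bar Z_{t-1}-\gamma^m\bar Z_{t-m-1}.$$
Together with $(1-\gamma)|g_{t-1}|\le3X$, this proves the first claim.

Condition on $\phi$ and on the whole process at $\bot$. Then $g_t$ depends only on the solver runs at the pairs $(s_i,t-i)$. These sets of pairs are disjoint for different $t$, so the $g_t$ are conditionally independent. Let $g_t'$ be a conditionally independent copy of $g_t$. Replacing $g_t$ by $g_t'$ preserves the law of the weighted sum. By the triangle inequality, its expected absolute value is at least $\frac12|w_t|\,\mathbb E|g_t-g_t'|$.

Now condition only on the process at $\bot$. For $i=m,m-1,\dots,1$, reveal $\phi(s_i)$ together with the two solver runs at $s_i$. Given the past, both levels are uniform. Thus $g_t-g_t'$ is the final value of a martingale that starts at zero and has increments bounded by $6X$.

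Given also $\phi(s_i)$, the two runs are independent. The increment at $s_i$ therefore has conditional second moment at least $2\gamma^{2i-2}\nu_{t-i}(x)\ge\nu_{t-i}(x)$. Every good epoch occurs among the $t-i$, so these moments sum to at least $\Sigma$.

Stop the martingale when its absolute value reaches $\sqrt\Sigma/4$. The stopped value is bounded by $\sqrt\Sigma/2$, and its second moment is at least $\Sigma$ times the probability of never reaching the threshold. That probability is therefore at most $1/4$. Optional stopping gives $\mathbb E|g_t-g_t'|\ge\frac3{16}\sqrt\Sigma$. ∎

A ladder needs $k$ consecutive drops, but we have little control over the joint law of the $g_t$. The next proof produces the drops by smoothing in time.

**Lemma B.3.** *We have $\Sigma\le Ck^{12}$.*

*Proof.* Assume $\Sigma\ge(24X)^2$.

**Step 1: smoothing.** Put $K=16k$ and
$$d^0_t=g_{t-1}-g_t,\qquad d^{j+1}_t=\frac1K\sum_{i=1}^Kd^j_{t-i}.$$
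For $0\le j\le2k$, let $I_j=[H-T+1+2Kj,H]$ and $a_j=\max_{t\in I_j}\mathbb E|d^j_t|$.

For $t\in I_j$, the variable $d^j_t$ is a linear combination of $g_{H-T},\dots,g_H$. Its coefficients are the first differences of a probability vector supported on at most $T$ consecutive integers. One of them has absolute value at least $T^{-2}$, so Lemma B.2 gives
$$a_j\ge c\sqrt\Sigma/T^2.\tag{5}$$
If some $a_j\le1$, we are done. Otherwise, since $a_0\le6XL<2^{2k}$, there is $j<2k$ with $a:=a_{j+1}\ge a_j/2$. Fix $t\in I_{j+1}$ attaining $a$.

For $t-k<u\le t$,
$$\mathbb E|d^{j+1}_u-d^{j+1}_{u-1}|=\frac1K\mathbb E|d^j_{u-1}-d^j_{u-1-K}|\le\frac{4a}K.$$
The first claim of Lemma B.2 gives $\mathbb E(d_t^{j+1})^+\ge a/2-5X$. Hence $Y_0=\min_{0\le n<k}d^{j+1}_{t-n}$ satisfies
$$\mathbb EY_0^+\ge a/4-5X.\tag{6}$$

**Step 2: realizing the smoothing in the MDP.** There is a probability vector $(w_i)_{i=1}^T$ such that
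$$d^{j+1}_{t-n}=\sum_iw_i(g_{H-n-1-i}-g_{H-n-i}),\qquad0\le n<k.$$
Add a $0$-state $z$ and a line of $0$-states ending at $s_1$. With probability $w_i\gamma^{-i}/2$, let $z$ enter the line so as to reach $s_1$ after exactly $i$ steps. With the remaining probability $q\ge0$, let it move to $\bot$.

Then $f_h=V_h(z)$ differs from
$$\tfrac12\sum_iw_ig_{h-i}+\gamma qV_{h-1}(\bot)$$
only by bonuses, which total at most $T$. Also, $|V_h(\bot)-V_{h-1}(\bot)|\le2$ and $-3XL\le f_h\le L$. It follows that
$$Y_0/2-2T-3\le Y\le6XL.\tag{7}$$

**Step 3: attaching a ladder.** Take any $y\in[2000k,6XL]$ and attach the corresponding ladder to $z$. The result is a skeleton whose gaps are bounded by $L^3$.

On $\mathcal G\cap\{Y\ge y\}$, Lemma A.3 applies with $b=1$ and $\eta_n=\rho^*_{H-n}+1$. By Lemma A.2, the gaps in part 1 are at least $y/2-703k\ge72$. These blocks therefore advance with probability at most $18/72+L^{-7}\le1/2\le L^{-1/k}$. So the overall error is at least $yL/50$.

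Lemma A.1 now gives $y\,\mathbb P(Y\ge y)\le151$. The law of $Y$ does not depend on $y$, so integration yields
$$\mathbb EY^+\le2000k+151\log(6XL)\le Ck.$$
By (6) and (7), $a\le Ck^2$. By (5), $\sqrt\Sigma\le Ck^6$. ∎

Lemmas B.1 and B.3 give $\sigma^2\le Ck^6/\sqrt L$. This is less than 1, so $N'\ge cv^2L^{3/2}k^{-6}$.

For a plain scheme, either $\sigma<1/L$ or $\log(4X/\sigma)\le Ck$. In both cases $\sigma^2\le Ck^{14}/L$, so $N'\ge cv^2L^2k^{-14}$. Undoing the normalization replaces $v$ by $vL/\epsilon$ and proves parts 1 and 2. ∎

### B.2 Proof of Theorem 4.2, Part 3

We keep the setting of Appendix A and now put $\sigma=v/\sqrt n$. Let $\Phi$ be the standard normal distribution function. For $h\ge H-D$, the greedy solver has $p_h(x)=\Phi(-x/\sigma_h)$ with $\sigma/\sqrt2\le\sigma_h\le\sigma$. Direct calculation gives $\rho_h\le\sigma$ and
$$\rho_h(\sigma)\ge0.078\sigma,\qquad\rho_h(2\sigma)\le0.046\sigma,\qquad-0.13\le\rho_h'\le0.5\ \text{ on }(0,\infty).\tag{8}$$
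Since $\rho_H^*\le18$, we have $\sigma\le C$. By (8), halving the gap from $2\sigma$ to $\sigma$ increases the regret. We use this to amplify one mistake.

Define $A_0^+=0$, $A_0^-=-2\sigma$ and, for $j<m$,
$$A^+_{j+1}=\gamma A_j^+-\rho_{H-m-1+j}(2\sigma),\qquad A^-_{j+1}=\gamma A_j^--\rho_{H-m+j}(\sigma).$$
By (8) and $\gamma^{m+1}\ge5/6$,
$$\kappa_j:=\frac{\sigma}{\gamma(A_j^+-A_j^-)}\in\Big(0,\frac1{1+j/40}\Big],\qquad0\le j\le m.$$

Let $s_0$ be a single $2\sigma$-state leading to $\bot$, and let $s_1,\dots,s_m$ be blocks. At $s_{j+1}$, action 1 pays zero and leads to $s_j$. Action 2 pays $-2\sigma+\gamma\kappa_jA_j^+$ and leads to $\bot$ with probability $\kappa_j$, and to $s_j$ otherwise.

If $V_h(s_j)=a$, the gap at $s_{j+1}$ is
$$x_j(a)=2\sigma+\gamma\kappa_j(a-A_j^+).$$
It equals $2\sigma$ at $a=A_j^+$ and $\sigma$ at $a=A_j^-$. When $a$ is within $\sigma$ of either value, the gap lies in $[0,3\sigma]$. On $\mathcal G$, the value $V_{h+1}(s_{j+1})$ is then within $3\sigma L^{-7}$ of $\gamma a-\rho_h(x_j(a))$. By (8), this function of $a$ has Lipschitz constant at most $1+0.13\kappa_j$ there. Moreover, $\prod_{j<m}(1+0.13\kappa_j)\le2L^{5.2}$.

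Let $\mathcal E$ be the event that $V_{H-m-1}(s_0)=0$ and $V_{H-m}(s_0)=-2\sigma$. Its probability is at least $\frac12\Phi(-2\sqrt2)>10^{-3}$. On $\mathcal E\cap\mathcal G$, induction on $j$ shows that both
$$|V_{H-m-1+j}(s_j)-A_j^+|\quad\text{and}\quad|V_{H-m+j}(s_j)-A_j^-|$$
are at most $6m\sigma L^{-1.8}\le\sigma$.

Attach a ladder to $z=s_m$ with $k=1$ and $y=\sigma L/400$. The result is a skeleton whose gaps are bounded by $\sigma L^2$. Values are nonpositive, so on $\mathcal E\cap\mathcal G$,
$$Y\ge A_m^+-A_m^--2\sigma\ge y.$$
Lemma A.3 applies with $b=0$ and $\eta_1=2\sigma$. The gaps in part 1 are at least $\sigma L/1000$, so the advance probability is at most $\Phi(-L/1000)+L^{-7}\le1/L$. The overall error on $\mathcal E\cap\mathcal G$ is therefore at least $yL/50$.

Lemma A.1 gives $\sigma\le C/L$, and hence $N'=2(D+1)n\ge cv^2L^3$. Undoing the normalization proves part 3. ∎

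### B.3 Proof of Theorem 4.4

We return to the actual process and the original units. Set $\ell=2$ for Solver I and $\ell=4$ for Solver II.

**Lemma B.4.** *Run either solver with $k_h=k$ on a bandit with mean vector $q$ and $w$-sub-Gaussian payoffs, where $\beta w\ge1$. Put*
$$\alpha=\beta w\sqrt{\log(2|\mathcal A|)/k},\qquad\zeta=\beta\big(\langle\pi,q\rangle+b-F(q)\big).$$
*Then $\log\mathbb Ee^{\pm\zeta}\le C\alpha^\ell$.*

*Proof.* Rescale so that $\beta=1$. Let $\xi=\hat q-q$, let $\xi'=\hat q'-q$ be an independent copy, and put $Z=\max\{\|\xi\|,\|\xi'\|\}$. A union bound gives $\mathbb P(Z>t)\le2e^{-ct^2/\alpha^2}$. The derivatives of $F$ of order at most four are cumulants of a softmax distribution. They are therefore bounded by absolute constants as multilinear forms in the supremum norm.

*Solver I.* Write $\pi(q)=\int_0^1\nabla F(uq)\,du$. Then
$$\zeta=F(q+\xi)-F(q)-\langle\pi(q+\xi),\xi\rangle=\langle\nabla F(q)-\pi(q),\xi\rangle+O(Z^2).$$
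Thus $|\zeta|\le2Z$ and $|\mathbb E\zeta|\le C\alpha^2$.

*Solver II.* The Gibbs variational identity gives
$$\zeta=\min\{\tfrac12\mathrm{KL}(\pi\|\pi'),1\}-\mathrm{KL}(\pi\|\nabla F(q)).$$
For all vectors $x,y$,
$$\mathrm{KL}(\nabla F(x)\|\nabla F(y))=F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\min\{2\|x-y\|,\tfrac12\|x-y\|^2\}.$$
Hence $|\zeta|\le\min\{2Z,Z^2\}$, and removing the truncation at 1 changes $\zeta$ by at most $Z^4$. Since $\xi,\xi'$ are independent, centered and identically distributed, $\mathbb E\,\mathrm{KL}(\pi\|\pi')=\mathbb E\langle\nabla F(\hat q),\xi\rangle$. Taylor expansion now yields
$$\begin{aligned}\mathbb E\zeta&=\mathbb E\Big[F(\hat q)-F(q)-\tfrac12\langle\nabla F(\hat q)+\nabla F(q),\xi\rangle\Big]+O(\alpha^4)\\&=-\frac1{12}\sum_a\partial_a^3F(q)\,\mathbb E\xi_a^3+O(\alpha^4).\end{aligned}$$
The mixed third moments vanish because the arms are independent. We have $\sum_a|\partial_a^3F|\le1$. Since $w\ge1$, we also have $|\mathbb E\xi_a^3|\le Cw^3/k^2\le C\alpha^4$. Thus $|\mathbb E\zeta|\le C\alpha^4$.

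For either solver and $\alpha\le1$, these bounds give
$$\mathbb Ee^{\pm\zeta}\le1+|\mathbb E\zeta|+\mathbb E[\zeta^2e^{2Z}]\le1+C\alpha^\ell.$$
For $\alpha>1$, use $\log\mathbb Ee^{2Z}\le C\alpha^2\le C\alpha^\ell$. ∎

For a sufficiently large absolute constant $C_0$, choose
$$\beta=C_0L\iota/\epsilon,\qquad H=\lceil L\log(2+\beta RL)\rceil,$$
$$k_h=\big\lceil4\beta^2v^2L^{2/\ell}\gamma^{(H-h)/4}\log(2|\mathcal A|)\big\rceil.$$
Then $|b_h|\le(1+\log|\mathcal A|)/\beta\le\epsilon/L$. Given the earlier epochs, payoffs are sub-Gaussian with parameter $v+\epsilon\le2v$. Lemma B.4 thus applies conditionally at every $(s,h)$, with $\alpha^\ell\le L^{-1}\gamma^{-(H-h)/2}$. Denote the corresponding variable by $\zeta_h(s)$.

Let $U$ be the fixed point of the contraction $V\mapsto F(r+\gamma PV)$, with $F$ applied state by state. It satisfies $\|U\|\le RL$ and $\|V^*-U\|\le L\log|\mathcal A|/\beta$. Put $\omega=\nabla F(r+\gamma PU)$ and $\Delta_h=\beta(V_h-U)$. Then
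$$e^{\Delta_{h+1}(s)}=e^{\zeta_h(s)}\sum_a\omega(a|s)e^{\gamma(P\Delta_h)(s,a)}.$$
Jensen's inequality gives, for both signs,
$$e^{\pm\Delta_{h+1}(s)}\le e^{\pm\zeta_h(s)}\sum_{a,s'}\omega(a|s)P(s'|s,a)e^{\pm\gamma\Delta_h(s')}.$$
The weights are deterministic, and $\mathbb Ee^{\pm\gamma\Delta}\le(\mathbb Ee^{\pm\Delta})^\gamma$. Consequently, $M_h=\max_{s,\pm}\log\mathbb Ee^{\pm\Delta_h(s)}$ satisfies
$$M_0\le\beta RL,\qquad M_{h+1}\le\gamma M_h+CL^{-1}\gamma^{-(H-h)/2}.$$
It follows that $M_H,M_{H+1}\le C$.

Since $\mathbb E\|\Delta_h\|\le M_h+\log(2|\mathcal S|)$, inequality (2) gives
$$\mathbb E\|V^*-V^{\pi_H}\|\le CL\iota/\beta.$$
The constant $C$ does not depend on $C_0$, so this is at most $\epsilon$ for $C_0\ge C$. Finally, $N\le2|\mathcal A|\sum_hk_h$ and $\sum_{j\ge0}\gamma^{j/4}\le4L$ give the stated cost, with $\theta=3+2/\ell$. ∎

### B.4 Proof of Proposition 4.5

For a greedy scheme, the sub-Gaussian maximal inequality gives
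$$\mathbb E\|T^*V_h-V_{h+1}\|\le2v\sqrt{2\iota/n}.$$
As in Klein et al. (2024, Proposition 4.1), contraction yields
$$\mathbb E\|V^*-V_h\|\le\gamma^hRL+2Lv\sqrt{2\iota/n}.$$
Taking $H=\tilde O(L)$ and $n=\tilde O(v^2L^2\epsilon^{-2})$ proves the first upper bound. The second follows by replacing $\epsilon$ with $\epsilon/(2L)$ and applying (2) with $U=V^*$.

For the lower bound, normalize as in Appendix A. The proofs of $H\ge L$ and of Lemma A.1 apply equally to $\|V^*-V_{H+1}\|$. A chain of an $x_0$-state, ..., an $x_{D-1}$-state gives $\sum_{i<D}\gamma^i\rho_{H-i}(x_i)\le3L$. Taking suprema, $\sum_{i<D}\rho^*_{H-i}\le6L$.

At least half of these epochs therefore have $\rho_h^*\le36$, and so $p_h(-144)-p_h(144)\ge1/2$. The Cramér–Rao inequality gives $|p_h'|\le\sqrt{n_h}/v$. Hence $n_h\ge cv^2$ in these epochs, and $N\ge cv^2L$. Undoing the normalization completes the proof. ∎
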